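# FOLD: Fault tolerance, Optimally, at Low Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

In the SPEED protocol, teachers add shares of noise to their encrypted votes and a server blindly computes the argmax. If only a ratio $\tau$ of the teachers keep their noise secret, the usual way to preserve privacy multiplies the error by $1/\sqrt\tau$. We ask how much nonlinear computation the server needs to avoid this loss.

For a fixed number of classes and a server that tests the signs of real polynomials of total degree $d$, we show that the smallest reliably detectable lead is
$$\Theta\left(\frac1\epsilon\Big(1+\frac1{d\sqrt\tau}\Big)\right),$$
up to the trivial cap given by the number of teachers. The lower bound allows arbitrary encodings of the votes. The upper bound comes from a new protocol, FOLD, which has pure differential privacy and reaches the accuracy order of a trusted curator at multiplicative depth $\frac12\log_2(1/\tau)+O(1)$. We also study SPEED's two-class circuit when its sum may wrap around the torus. For $\epsilon\ge\log2$, collusion then costs nothing at success probability $2/3$, and costs a factor of order $1/\sqrt\tau$ at any higher one.

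## 1 Introduction

**Application scenarios.** Suppose that $n$ data holders, the *teachers*, label a public sample by a private vote, as in PATE [2]. In a consortium of hospitals, most teachers can be presumed honest. In an open network of devices, a participant may only be willing to assume that some $h\ll n$ teachers stay out of any coalition. The ratio $\tau=h/n$ is then small, and the dependence of the error on $\tau$ becomes the main concern.

**Deployment scenario and threat model.** We adopt the architecture of SPEED, due to Grivet Sébert, Pinot, Zuber, Gouy-Pailler and Sirdey [1]. Each teacher sends one encrypted message. The server, which contributes no secret randomness, evaluates a function of the messages, and only the resulting label is decrypted. A coalition sees this label and its own messages. We treat the encryption as ideal and the arithmetic as exact.

The authors of [1] fix the noise and bound the growth of the privacy cost as $\tau$ falls. To keep that cost fixed, one normally sizes the shares so that any $h$ of them suffice. All $n$ shares still enter the sum, so its standard deviation grows by $1/\sqrt\tau$. Separately, [1] proposes to look for cheaper aggregation operators, ideally linear or quadratic. These two concerns suggest a question that, to our knowledge, has not been studied:

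> Is the factor $1/\sqrt\tau$ caused by the choice of noise, or by the simplicity of the aggregator? How much tolerance to collusion does each level of multiplication buy?

**Our contribution.** The factor is caused by the aggregator. In real arithmetic, no encoding of the votes avoids it at constant degree, and each further level of multiplication allows a ratio $\tau$ four times smaller. The table gives the optimal *margin*, that is, the lead a class needs in order to be reliably elected.

| Aggregator | Regime | Optimal margin | Result |
|---|---|---|---|
| Real, degree $d$ | fixed number of classes and confidence, $\epsilon\le1$ | $\Theta\big(\min\{n,\frac1\epsilon+\frac1{\epsilon d\sqrt\tau}\}\big)$ | Theorem 4 |
| Sum modulo 1, one sign test | confidence $\le2/3$, $\epsilon\ge\log2$ | $1$ | Theorem 5 |
| Sum modulo 1, one sign test | fixed confidence in $(2/3,1)$, fixed $\epsilon$ | $\Theta(1/\sqrt\tau)$ | Theorem 5 |

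The lower bounds rest on one observation: privacy against coalitions forces an accurate aggregator to be *noise sensitive*. The upper bound creates this sensitivity by folding the summed noise with a rational function.

**Outline of the paper.** Section 2 discusses earlier work and Section 3 fixes the model. Section 4 describes FOLD. Section 5 states the results with sketches of proof, and Section 6 lists open questions. Complete proofs are in the appendix.

## 2 Related work

**Private aggregation.** Calibrating additive shares to the honest ratio goes back at least to Shi et al. [3]. Damgård et al. [4] use this calibration before a secure argmax. Harrison and Manurangsi [5] obtain order-optimal divisible noises for large $\epsilon$ and analyse dropouts. In these schemes the noise is summed, so its variance grows like $1/\tau$.

**Secure noise sampling.** The parties can instead derive one noise sample from jointly generated random bits, following Dwork et al. [6]. This removes the loss, but relies on modular arithmetic and a sampling circuit. The survey [7] compares the two approaches. We determine the trade-off between inflated noise and extra computation over the reals. The existence of joint sampling also shows that a lower bound must restrict modular operations, as both of ours do.

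**Lower bounds in distributed privacy.** Beimel, Nissim and Omri [8] and Chan, Shi and Song [9] prove bounds of order $\sqrt n$ for information-theoretic protocols with restricted communication. Hillebrand et al. [10] study voting margins in the central and local models. The $\sqrt n$ bounds exploit the adversary's access to a transcript, and do not apply when honest messages are encrypted.

**Homomorphic encryption.** SHIELD [11] replaces the argmax by a cheaper randomised operator, whose randomness is drawn by the server. Imitating modular reduction by an oscillating function is familiar from CKKS bootstrapping [12]. Here the oscillating function must also preserve pure differential privacy at every possible offset. We control its tails with geometrically spaced poles, an idea that goes back to Newman [13].

**Boolean analysis.** Peres [14] proved that weighted majorities are noise stable. For polynomial thresholds, the asymptotic conjecture of Gotsman and Linial [15] was proved up to logarithms at fixed degree by Kane [16], and in full in a recent preprint [17]. We use it as a black box. Our reduction from product spaces to the cube is standard; compare [14, 18]. Our inequality on the torus adapts the Littlewood–Offord argument of Erdős [19], using Lubell's random chains [20].

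## 3 Preliminaries

### 3.1 Differential privacy against coalitions

A *profile* $x\in[K]^n$, with $K\ge2$, lists the votes, and $n_k$ is the number of votes for class $k$. In a *protocol*, the teachers send independent random messages $M=(M_1,\dots,M_n)$, where the law of $M_i$ depends only on $i$ and $x_i$. The output is $\mathcal A(M)\in[K]$ for a deterministic measurable *aggregator* $\mathcal A$.

We fix $h\in[n]$ and $\tau=h/n$. For $H\subset[n]$, the messages of the teachers outside $H$ are denoted $M_{-H}$.

**Definition 1.** A protocol is *$(\epsilon,\delta)$-private* if, for every $H$ of size $h$, all profiles $x,x'$ differing only at one teacher of $H$, and every measurable set $S$,
$$\mathbb P_x[(M_{-H},\mathcal A(M))\in S]\le e^\epsilon\,\mathbb P_{x'}[(M_{-H},\mathcal A(M))\in S]+\delta .$$
It is *strongly $\epsilon$-private* if this holds with $\delta=0$ whenever $M_{-H}$ is replaced by arbitrary fixed values.

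The first notion concerns colluders who follow the protocol. The second implies the first, and also covers dropouts and malformed messages chosen independently of the honest ones. Our lower bounds assume only the first, and our protocols satisfy the second.

**Definition 2.** A protocol has *margin* $\Delta\ge1$ at *confidence* $1-\beta$ if $\mathbb P_x[\mathcal A(M)=k]\ge1-\beta$ whenever $n_k-n_l\ge\Delta$ for all $l\ne k$.

A *share* is the difference of two independent Gamma variables of shape $1/h$ and scale $1$.

**Proposition 1 ([21]).** *A sum of $h$ independent shares has the Laplace density $\frac12e^{-|u|}$. A sum $W$ of $n$ independent shares satisfies $\mathbb Ee^{tW}=(1-t^2)^{-1/\tau}$ for $|t|<1$. It is a mixture of centred Gaussians, so its density is even and non-increasing on $(0,\infty)$.*

### 3.2 Homomorphic aggregators

**Definition 3.** An aggregator is *real of degree $d$* if the messages are real vectors, of any dimension, and the output is a function of bits $\mathbf 1[P_j(M)\ge0]$, where the $P_j$ are real polynomials with $\sum_j\deg P_j\le d$.

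SPEED rescales its inputs to avoid overflow and makes one linear comparison per pair of classes, so it has degree $\binom K2$.

More generally, take a real arithmetic circuit of multiplicative depth $D$ with $s$ sign gates, possibly nested, whose output is determined by the $s$ signs. Once the first $j-1$ signs are fixed, the $j$-th gate tests a polynomial of degree at most $2^D$. The circuit therefore has degree
$$d\le2^D(1+2+\dots+2^{s-1})<2^{D+s}.\tag{1}$$

The TFHE scheme used by SPEED natively computes on $\mathbb T=\mathbb R/\mathbb Z$, and the teachers could exploit overflow on purpose. The next definition captures SPEED's two-class circuit used in this way.

**Definition 4.** For $K=2$, the *toric aggregator* receives messages in $\mathbb T$. It outputs $1$ if $\sum_iM_i$ lies in the half circle $I=[0,\frac12)$, and $2$ otherwise.

### 3.3 Average sensitivity

For $f:\{0,1\}^m\to\{0,1\}$, let $\mathrm{AS}(f)=\sum_{b=1}^m\mathbb P[f(z)\ne f(z^{\oplus b})]$, where $z$ is uniform and $z^{\oplus b}$ is $z$ with bit $b$ flipped.

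**Theorem 1 ([17]).** *If $P$ is a real polynomial of degree at most $d$ on $\{0,1\}^m$, then $\mathrm{AS}(\mathbf 1[P\ge0])\le8d\sqrt m$.*

The statement in [17] is for multilinear polynomials on $\{-1,1\}^m$ with $1\le d\le m$, and the form above follows at once. We use it only for the lower bound in real arithmetic. For linear comparisons it is classical. For fixed $d$, substituting [16] gives our lower bound up to a power of $\log(2/\tau)$.

## 4 FOLD: Fault tolerance, Optimally, at Low Degree

### 4.1 A distributed voting architecture

The parameters are $\epsilon>0$, $\beta\in(0,1)$ and an integer $q\ge1$ that controls the amount of folding. Set
$$J=\Big\lceil\log\frac{8K}\beta\Big\rceil,\qquad L=\frac{2J}{\sqrt\tau},\qquad\Lambda=\frac{2L}q+56J+26,\qquad\lambda=\frac{2\Lambda}\epsilon .$$

1. Each teacher encrypts its one-hot vote and, separately, $K$ independent shares.
2. For each class $k$, the server sums the votes to get $n_k$ and the shares to get $W_k$.
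3. The server returns the argmax of $Y_k=n_k+\lambda R(W_k)$, with $R$ defined below.

Taking $R(w)=w$ and $\lambda=2/\epsilon$ instead gives SPEED, recalibrated for $h$ honest teachers.

### 4.2 Noise generation

The sum $W_k$ typically ranges over $[-L,L]$, while its secret part has size about $1$. We want a function that is steep at the scale of the secret part, yet bounded on most of $[-L,L]$. We take
$$R(w)=\varphi(\tan\theta(w))+(w/L)^{2q+1},\qquad\theta(w)=q\arctan(w/L),\tag{2}$$
where, with $\nu=12J$ and $b_j=e^{j/\nu}$,
$$\varphi(y)=\frac1\nu\sum_{j=0}^{\nu J-1}e^{j/(\nu J)}\,\frac{2b_jy}{b_j^2+y^2}+7e^{-J}y .\tag{3}$$

The tangent cuts the line into about $q$ intervals and maps each inner one onto all of $\mathbb R$. Unlike a sine, it has no turning points, which would create singularities in the density of the noise. The function $\varphi$ compresses the heavy tails of the tangent. The power term is at most $1$ in absolute value on $[-L,L]$, and keeps $R$ steep if the coalition pushes $W_k$ outside this interval.

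### 4.3 Technical details on the homomorphic aggregation

No trigonometric function is evaluated, since
$$\tan\theta(w)=\frac{\operatorname{Im}(L+\mathrm iw)^q}{\operatorname{Re}(L+\mathrm iw)^q}.$$
The rational function $\varphi$ has degree at most $24J^2+1$. Hence $R=P/Q$ with $P,Q$ of degree at most $q(24J^2+1)+2q+1\le28qJ^2$.

No division is needed either. Write $P_k=P(W_k)$ and $Q_k=Q(W_k)$. Away from the poles, $Y_k-Y_l$ has the sign of
$$\big[(n_k-n_l)Q_kQ_l+\lambda(P_kQ_l-P_lQ_k)\big]\,Q_kQ_l ,\tag{4}$$
which has degree at most $113qJ^2$. The server tests these $\binom K2$ polynomials and outputs the class that wins all its comparisons, or class $1$ if there is none.

With repeated squaring and a binary tree for (3), this takes $O(\log q+J^2)$ multiplications per class and $O(1)$ per comparison. The multiplicative depth is $\log_2q+O(\log J)$.

## 5 Differential privacy analysis

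**Robustness against colluding teachers.**

**Theorem 2.** *FOLD is strongly $\epsilon$-private and its aggregator is real of degree $113qJ^2\binom K2$. At confidence $1-\beta$ it has margin*
$$\frac{61\Lambda}\epsilon=O\left(\frac{\log(K/\beta)}\epsilon\Big(1+\frac1{q\sqrt\tau}\Big)\right).$$

*Sketch of proof.* Given the coalition's messages, $W_k$ is a shifted Laplace variable. Every branch of $R$ maps onto $\mathbb R$ and contributes a term with $\Lambda$-Lipschitz logarithm to the density of $R(W_k)$. This gives privacy. Accuracy holds because $W_k$ is rarely near a pole. See Appendix A.

With $q=\lceil\tau^{-1/2}\rceil$, the margin is $O(\log(K/\beta)/\epsilon)$. This is the order achieved by report noisy max with a trusted curator, and it holds even for $h=1$.

**Optimality in real arithmetic.**

**Theorem 3.** *Suppose that an $(\epsilon,\delta)$-private protocol has a real aggregator of degree $d\ge1$, and margin $\Delta\le n/2$ at confidence $1-\beta$. Then*
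$$\Delta\ge\frac{1-2\beta}{3\big[(e^\epsilon-1)\min\{1,16d\sqrt\tau\}+2\delta\big]}.$$

The messages need not be additive in the votes or identically distributed, and need not have finite moments.

*Sketch of proof.* Suppose that redrawing the messages of $H$ rarely changes the output. Then the other teachers can almost predict the output, and privacy forbids a vote in $H$ from having much effect on it. By Theorem 1, among about $1/\tau$ disjoint sets $H$, one changes the output with probability $O(d\sqrt\tau)$. Repeatedly switching a vote in such a set reverses the election while barely moving the output. See Appendix B.

The two bounds match.

**Theorem 4.** *Fix $K\ge2$ and $\beta\in(0,\frac12)$. Let $\epsilon\in(0,1]$, $0\le\delta\le\epsilon\sqrt\tau$ and $d\ge\binom K2$. The infimum of the margins at confidence $1-\beta$ of $(\epsilon,\delta)$-private protocols with a real aggregator of degree $d$ is*
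$$\Theta\left(\min\Big\{n,\ \frac1\epsilon\Big(1+\frac1{d\sqrt\tau}\Big)\Big\}\right),$$
*with constants depending only on $K$ and $\beta$.*

Below the trivial cap $n$, this has three consequences.

- Recalibrated SPEED is optimal up to a constant among aggregators of bounded degree. This includes any linear or quadratic real operator followed by an argmax.
- By (1), margin $O(1/\epsilon)$ requires $D+s\ge\frac12\log_2(1/\tau)-O(1)$. FOLD attains this up to an additive constant.
- Allowing $\delta$ as large as $\epsilon\sqrt\tau$, or assuming that the colluders follow the protocol, does not improve the order of the margin.

**Influence of the torus.** If the sum may wrap around, a single sign test can escape the factor $1/\sqrt\tau$, but only at low confidence.

**Theorem 5.** *Consider protocols with the toric aggregator.*

1. *For every integer $r\ge1$ and every $h$, there is a strongly $\log(1+\frac1r)$-private protocol with margin $1$ at confidence $\frac{r+1}{2r+1}$.*
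2. *If an $(\epsilon,\delta)$-private protocol has margin $\Delta\le n/2$ at confidence $\frac23+\eta$, with $\eta>0$, then*
$$\Delta\ge\frac{\eta^2}{700\,[(e^\epsilon-1)\sqrt\tau+\delta]}.$$
3. *For every $\epsilon>0$ and $\beta\in(0,1)$, there is a strongly $\epsilon$-private protocol with margin $1+\frac2\epsilon\sqrt{2/(\beta\tau)}$ at confidence $1-\beta$.*

Fix $\epsilon\ge\log2$ and let $\delta\le\sqrt\tau$. Taking $r=1$, the optimal margin is $1$ at confidence $2/3$. It is $\Theta(1/\sqrt\tau)$ at every fixed confidence in $(2/3,1)$. The threshold comes from the following inequality.

**Proposition 2.** *Let $X_1,\dots,X_m$ be independent in $\mathbb T$, and let $V=\sum_b\big(1-|\mathbb Ee^{2\pi\mathrm iX_b}|^2\big)$. If $V>0$, then for every $c\in\mathbb T$,*
$$\mathbb P\Big[c+\sum_bX_b\in I\Big]\le\frac23+\frac{28}{\sqrt V}.$$

Uniform variables on $\{0,\frac13,\frac23\}$ show that $2/3$ cannot be lowered.

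*Sketch of proof of Theorem 5.* For the first claim, the teachers mask their votes with uniform elements of the subgroup of order $2r+1$. The sign test then applies randomised response to the exact majority. For the second, confidence above $2/3$ bounds $V$ by Proposition 2, and a bounded $V$ makes the toric test as stable as a real threshold. The third is SPEED. See Appendix C.

## 6 Conclusion and open questions

In real arithmetic, tolerance to collusion is governed by the product $d\sqrt\tau$. Better encodings change only constants, and folding attains the optimal order.

These results are asymptotic. The constants of FOLD are large, we have not implemented it, and we claim no gain at the 250 teachers used in [1]. An implementation would need a finite-precision analysis of (4) near the poles. Two mathematical questions also remain. Our real bounds do not match in their dependence on $K$ and $\beta$. On the torus with $\epsilon<\log2$, we do not know whether subgroup masks give the highest confidence at which collusion is free.

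# Appendices

## A Analysis of FOLD

### A.1 Folding preserves privacy

**Definition 5.** A real rational function $R$ is a *$\Lambda$-fold* if, on each connected component of the real line minus its poles, it is a bijection onto $\mathbb R$ and satisfies
$$R'>0,\qquad\frac1{R'}+\frac{|R''|}{R'^2}\le\Lambda .$$

The identity is a $1$-fold.

**Lemma 1.** *Let $R$ be a $\Lambda$-fold, let $w\in\mathbb R$, and let $\xi$ have density $\frac12e^{-|u|}$. Then $R(w+\xi)$ has a positive density whose logarithm is $\Lambda$-Lipschitz.*

*Proof.* Let $\rho_j:\mathbb R\to\mathbb R$ be the finitely many inverse branches of $R$. The density is
$$y\mapsto\sum_j\tfrac12e^{-|\rho_j(y)-w|}\rho_j'(y).$$
We have $\rho_j'=1/R'$ and $(\log\rho_j')'=-R''/R'^2$, with the right sides evaluated at $\rho_j(y)$. So the logarithm of each summand is $\Lambda$-Lipschitz. The inequalities $u(y)\le e^{\Lambda|y-y'|}u(y')$ are preserved under sums of functions $u$. ∎

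### A.2 The function $R$ is a fold

**Lemma 2.** *Let $\Phi=\varphi\circ\tan$. Wherever $\Phi$ is defined, $\Phi'\ge2$ and $|\Phi''|\le56J\,\Phi'^2$. Moreover, $|\varphi(y)|\le14$ for $|y|\le e^J$.*

*Proof.* Let $\sigma=1/\cosh$. From $\sigma'=-\sigma\tanh$, $\sigma''=\sigma(1-2\sigma^2)$ and $\sigma'''=\sigma'(1-6\sigma^2)$, we get $|\sigma'|,|\sigma''|\le\sigma$ and $|\sigma'''|\le5\sigma$. Put
$$F(t)=\int_0^Je^{u/J}\sigma(t-u)\,du,$$
and let $F_\nu(t)$ be the left Riemann sum of this integral with step $1/\nu$. By (3),
$$G(t):=\varphi(e^t)=F_\nu(t)+7e^{t-J}.$$

The error of a Riemann sum is at most the step times the total variation of the integrand. Hence, for $a=0,1,2$,
$$|F_\nu^{(a)}-F^{(a)}|\le\frac{6F}\nu=\frac F{2J}.\tag{5}$$
Integration by parts gives
$$F'(t)=\sigma(t)+\frac{F(t)}J-e\,\sigma(t-J).\tag{6}$$
Since $e\,\sigma(t-J)\le6e^{t-J}$, (5) and (6) imply
$$G'\ge\sigma+\frac F{2J}+e^{t-J}.\tag{7}$$
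Differentiating (6), and using $|F'|\le F$ and (5), we also get
$$|G''|\le\sigma+\frac{3F}{2J}+13e^{t-J}\le13G'.\tag{8}$$
If $0\le t\le J$, some unit interval in $[0,J]$ contains $t$, so $F(t)\ge\sigma(1)>\frac12$. If $t\ge J$, then $e^{t-J}\ge1$. Thus (7) gives $G'(t)\ge1/(4J)$ for all $t\ge0$.

As $\Phi$ is odd, $\pi$-periodic and smooth at $0$, it suffices to consider angles in $(0,\frac\pi2)$. Write the tangent of the angle as $y=e^t$. The derivative of $t$ with respect to the angle is $2\cosh t$, so
$$\Phi'=2G'\cosh t,\qquad\Phi''=4\cosh t\,(G'\sinh t+G''\cosh t).$$
By (7), $\Phi'\ge2$. For $y\ge1$, (8) gives $|\Phi''|/\Phi'^2\le14/G'\le56J$.

For $y\le1$, we use (3) directly. The function $\psi(y)=2y/(1+y^2)=2\operatorname{Re}\frac1{y+\mathrm i}$ satisfies $|\psi'|\le2$ and $|\psi''|\le4$. The fractions in (3) equal $\psi(y/b_j)$ with $b_j\ge1$, and
$$\frac1\nu\sum_j\frac{e^{j/(\nu J)}}{b_j}\le e\Big(1+\frac1\nu\Big)\le3 .$$
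So $|\varphi'|\le9$ and $|\varphi''|\le12$. It follows that
$$|\Phi''|=\big|(1+y^2)^2\varphi''+2y(1+y^2)\varphi'\big|\le84\le21\,\Phi'^2 .$$

Finally, $\varphi$ is odd and increasing, and by (5),
$$\varphi(e^J)\le\tfrac32F(J)+7\le\tfrac32\cdot\tfrac{e\pi}2+7<14 .\qquad∎$$

**Lemma 3.** *The function $R$ of (2) is a $\Lambda$-fold for $\Lambda=2L/q+56J+26$.*

*Proof.* Write $R=\Phi\circ\theta+g$ with $g(w)=(w/L)^{2q+1}$. We have
$$\theta'=\frac{qL}{L^2+w^2},\qquad|\theta''|\le\frac{\theta'}L,\qquad R'=\Phi'\theta'+g',$$
and both terms of $R'$ are nonnegative. If $|w|\le L$, then $\theta'\ge q/(2L)$. If $|w|\ge L$, then $g'\ge(2q+1)/L$. Hence $R'\ge q/(2L)$ wherever it is defined.

The poles of $R$ are the points where $\theta\in\frac\pi2+\pi\mathbb Z$. Since $\varphi(y)\to\pm\infty$ as $y\to\pm\infty$, $R$ tends to $+\infty$ on the left of each pole and to $-\infty$ on its right. Together with the lower bound on $R'$, this shows that every branch, bounded or not, maps onto $\mathbb R$.

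It remains to bound the three terms of $R''=\Phi''\theta'^2+\Phi'\theta''+g''$.

- By Lemma 2, $|\Phi''|\theta'^2\le56J(\Phi'\theta')^2\le56JR'^2$.
- We have $\Phi'|\theta''|\le R'/L\le2R'^2$.
- If $|w|\le L$, then $|g''|\le6q^2/L^2\le24R'^2$. If $|w|\ge L$, then $|g''|\le g'^2\le R'^2$.

So $|R''|/R'^2\le56J+26$, while $1/R'\le2L/q$. ∎

### A.3 Upper bound on the folded noise

**Lemma 4.** *If $W$ is a sum of $n$ independent shares, then $\mathbb P[|W|>L]\le4e^{-J}$ and $\mathbb P[|R(W)|>15]\le8e^{-J}$.*

*Proof.* With $t=\sqrt\tau/2$, Proposition 1 gives $\mathbb Ee^{tW}=(1-\tau/4)^{-1/\tau}\le\frac43$. Since $tL=J$, Markov's inequality and symmetry give the first claim.

If $|W|\le L$ and $|\tan\theta(W)|\le e^J$, then $|R(W)|\le15$ by Lemma 2. Let $a=\arctan e^{-J}$, so that $a\le e^{-J}<\frac12$. The points of $[0,L]$ where $|\tan\theta|>e^J$ lie in the intervals
$$B_j=\{w\in[0,L]:|\theta(w)-j\pi-\tfrac\pi2|<a\},\qquad j\ge0 .$$
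Each has length at most $4aL/q$, because $\theta'\ge q/(2L)$ on $[0,L]$.

If $B_j$ is nonempty, the interval $C_j=\theta^{-1}((j\pi,j\pi+1))$ lies between $0$ and $B_j$. Its length is at least $L/q$, because $\theta'\le q/L$. The density of $W$ is non-increasing on $(0,\infty)$, so
$$\mathbb P[W\in B_j]\le4a\,\mathbb P[W\in C_j].$$
The $C_j$ are disjoint. Summing over $j$ and using symmetry, we obtain $\mathbb P[|W|\le L,\ |\tan\theta(W)|>e^J]\le4e^{-J}$. ∎

**Proof of Theorem 2.** Fix $H$ and any values of the messages outside $H$. Then $W_k=w_k+\xi_k$, where the $w_k$ are fixed and the $\xi_k$ are independent standard Laplace variables. By Lemmas 1 and 3, the noises $\lambda R(W_k)$ are independent and have $\frac\epsilon2$-Lipschitz log-densities. Changing a vote in $H$ moves the count vector by at most $2$ in $\ell_1$ norm. Hence the whole vector $(Y_k)_k$ is $\epsilon$-differentially private.

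Poles and ties have probability zero, so the tests (4) return the argmax of this vector almost surely. This proves strong privacy. The degree was computed in Section 4.3.

By Lemma 4, with probability at least $1-8Ke^{-J}\ge1-\beta$, all $K$ noises are at most $15\lambda$ in absolute value. A class leading by more than $30\lambda=60\Lambda/\epsilon$ is then elected. ∎

## B Lower bound in real arithmetic

### B.1 Privacy and influence

This subsection applies to any $(\epsilon,\delta)$-private protocol. Put $f=\mathbf 1[\mathcal A=1]$ and $p(x)=\mathbb E_xf(M)$. Let $\mathrm{Inf}_H(x)$ be the probability, under profile $x$, that $f(M)$ changes when the messages of $H$ are independently redrawn.

**Lemma 5.** *If $|H|=h$ and $x,x'$ differ only at one teacher of $H$, then*
$$p(x)-p(x')\le(e^\epsilon-1)\,\mathrm{Inf}_H(x)+2\delta .$$

*Proof.* The variable $M_{-H}$ has the same law under $x$ and $x'$. Let $a$ and $a'$ be the conditional probabilities of $f=1$ given $M_{-H}$ under the two profiles, and let $E=\{a\le\frac12\}$. Both $E\cap\{f=1\}$ and $E^c\cap\{f=0\}$ are determined by the coalition's view. Definition 1 therefore gives
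$$\mathbb E[a\mathbf 1_E]\le e^\epsilon\,\mathbb E[a'\mathbf 1_E]+\delta,\qquad\mathbb E[(1-a')\mathbf 1_{E^c}]\le e^\epsilon\,\mathbb E[(1-a)\mathbf 1_{E^c}]+\delta .$$
Rearranging and adding,
$$\mathbb E[a-a']\le(1-e^{-\epsilon})\,\mathbb E[a\mathbf 1_E]+(e^\epsilon-1)\,\mathbb E[(1-a)\mathbf 1_{E^c}]+2\delta .$$
The right side is at most $(e^\epsilon-1)\,\mathbb E\min(a,1-a)+2\delta$. Finally, $\min(a,1-a)\le2a(1-a)$, and $\mathbb E[2a(1-a)]=\mathrm{Inf}_H(x)$. ∎

Let $H_1,\dots,H_m$ be disjoint sets of teachers, called *blocks*. Draw two independent copies $M^0,M^1$ of all the messages under $x$. For $z\in\{0,1\}^m$, let $M(z)$ use copy $z_b$ on $H_b$, and copy $0$ outside the blocks.

**Lemma 6.** $\sum_b\mathrm{Inf}_{H_b}(x)=\mathbb E\big[\mathrm{AS}\big(z\mapsto f(M(z))\big)\big]$.

*Proof.* For each fixed $z$, the pair $(M(z),M(z^{\oplus b}))$ is distributed as the messages before and after redrawing $H_b$. Average over $z$ and sum over $b$. ∎

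**Reversal paths.** Suppose the protocol has margin $\Delta\in[1,n/2]$ at confidence $1-\beta$. Start with $\lceil(n+\Delta)/2\rceil$ votes for class $1$ and all other votes for class $2$. Switch votes from $1$ to $2$, one at a time and in any order, until $\lfloor(n-\Delta)/2\rfloor$ votes for class $1$ remain. We call this a *reversal path*. It has at most $\Delta+2\le3\Delta$ steps, starts with $p\ge1-\beta$, and ends with $p\le\beta$.

Before each step, $n_1>(n-\Delta)/2\ge n/4$. We can therefore choose
$$m=\min\{\lfloor n/h\rfloor,n_1\}\ge\frac1{4\tau}\tag{9}$$
disjoint blocks of size $h$, each containing a teacher who votes $1$.

### B.2 The trade-off

**Proof of Theorem 3.** We construct a reversal path. At the current profile $x$, choose blocks as in (9). For fixed copies, every coordinate of $M(z)$ is affine in $z$. So $P_j(M(z))$ has degree at most $\deg P_j$ in $z$.

The value of $f$ can change only if one of the sign tests changes. By Theorem 1 and Lemma 6,
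$$\sum_b\mathrm{Inf}_{H_b}(x)\le\sum_j8\deg(P_j)\sqrt m\le8d\sqrt m .$$
Some block therefore has influence at most $\min\{1,8d/\sqrt m\}\le\min\{1,16d\sqrt\tau\}$. Switch a vote in that block. By Lemma 5, $p$ falls by at most
$$(e^\epsilon-1)\min\{1,16d\sqrt\tau\}+2\delta .$$
Over at most $3\Delta$ such steps, $p$ must fall by at least $1-2\beta$. ∎

**Proof of Theorem 4.** Since $e^\epsilon-1\le2\epsilon$ and $\delta\le\epsilon\sqrt\tau$, Theorem 3 shows that either $\Delta>n/2$ or
$$\Delta\ge\frac{1-2\beta}{102\,\epsilon}\max\Big\{1,\frac1{d\sqrt\tau}\Big\}.$$
This is the lower bound.

For the upper bound, a constant output has margin $n+1$, vacuously. Let $d_0=113J^2\binom K2$, which depends only on $K$ and $\beta$. If $d\ge d_0$, apply Theorem 2 with $q=\lfloor d/d_0\rfloor\ge d/(2d_0)$.

If $\binom K2\le d<d_0$, use $R(w)=w$ and $\lambda=2/\epsilon$. This protocol has degree $\binom K2$, and it is strongly $\epsilon$-private by the proof of Theorem 2. By the first claim of Lemma 4, it has margin $5L/\epsilon\le10Jd_0/(\epsilon d\sqrt\tau)$. ∎

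## C The toric aggregator

We write $\|y\|\in[0,\frac12]$ for the distance from $y\in\mathbb T$ to $0$.

### C.1 An inequality for half circles

**Lemma 7.** *Let $N\ge0$, and let $a_1,\dots,a_N$ all lie in $[\frac14,\frac12]$ or all lie in $[\frac16,\frac14]$. For $z$ uniform in $\{0,1\}^N$ and any $c\in\mathbb T$,*
$$\mathbb P\Big[c+\sum_jz_ja_j\in I\Big]\le\frac23+\frac4{\sqrt{N+1}}.$$

*Proof.* Order the $a_j$ uniformly at random, and let $s_j$ be $c$ plus the first $j$ of them. Extend the walk to all $j\in\mathbb Z$ with arbitrary steps from the same interval. Put $\chi_j=\mathbf 1[s_j\in I]$ and $w_j=\binom Nj2^{-N}$, with $w_j=0$ outside $\{0,\dots,N\}$. The first $j$ indices form a uniform subset of size $j$, so the probability to bound equals $\mathbb E\sum_jw_j\chi_j$. We bound this sum for every order.

A step of length at most $\frac12$ from a point of $[0,\frac12)$ cannot reach $1$. So consecutive points that stay in $I$ advance by less than $\frac12$ in total.

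- With steps in $[\frac14,\frac12]$, at most two of any three consecutive points are in $I$.
- With steps in $[\frac16,\frac14]$, no four consecutive points are in $I$. Also, two steps from $I$ cannot reach $1$, so a walk that leaves $I$ stays out for at least two points. Thus at most three of any five consecutive points are in $I$.

In both cases there is $\ell\le5$ such that $\frac1\ell\sum_{u=0}^{\ell-1}\chi_{j+u}\le\frac23$ for all $j$. Since the sequence $(w_j)$ is unimodal, for $0\le u\le4$ we have
$$\sum_jw_j(\chi_j-\chi_{j+u})\le\sum_j(w_j-w_{j-u})_+\le u\max_jw_j\le\frac4{\sqrt{N+1}}.$$
Averaging over $u=0,\dots,\ell-1$ concludes the proof. ∎

**Proof of Proposition 2.** Let $v_b=1-|\mathbb Ee^{2\pi\mathrm iX_b}|^2\in[0,1]$. Greedily form $t=\lfloor V/2\rfloor$ disjoint groups of indices, each with $\sum v_b\in[1,2)$. For each group, draw two independent copies of the sum of its variables, and let $Z$ be their difference. Then
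$$\mathbb E\cos(2\pi Z)=\prod_{b\text{ in the group}}(1-v_b)\le\frac1e .$$
With $\alpha=\mathbb P[\|Z\|\ge\frac16]$, the left side is at least $\frac12(1-\alpha)-\alpha$. Hence $\alpha\ge\frac1{12}$.

The number $N_0$ of groups with $\|Z\|\ge\frac16$ therefore stochastically dominates a binomial variable with parameters $t$ and $\frac1{12}$. This gives
$$\mathbb E\frac1{N_0+1}\le\frac{12}{t+1}\le\frac{24}V .$$

We can generate $\sum_bX_b$ by choosing one copy in each group with a fair coin, and adding the ungrouped variables. Condition on all copies and on the ungrouped variables. Each pair of copies has the form $\{y,y+\|Z\|\}$. One of the two intervals of Lemma 7 contains $N\ge N_0/2$ of the values $\|Z\|$. Condition also on the coins of the remaining groups and apply that lemma. By Jensen's inequality, the probability is at most
$$\frac23+4\,\mathbb E\sqrt{\frac2{N_0+1}}\le\frac23+4\sqrt{\frac{48}V}\le\frac23+\frac{28}{\sqrt V}.\qquad∎$$

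### C.2 The threshold at confidence $2/3$

**Lemma 8.** *Consider the toric aggregator, a profile $x$ and blocks $H_1,\dots,H_m$. Let $X_b=\sum_{i\in H_b}M_i$, and define $V$ as in Proposition 2. Then*
$$\sum_b\mathrm{Inf}_{H_b}(x)\le\sqrt m\,(1+\sqrt V).$$

*Proof.* Use Lemma 6 and fix the two copies. Let $a_b=\|X_b^0-X_b^1\|$. After complementing some bits, which preserves average sensitivity, the sum of the messages $M(z)$ is the reduction modulo $1$ of
$$T(z)=c+\sum_bz_ba_b$$
for some real $c$. The function $\lfloor2T\rfloor$ is integer-valued and non-decreasing in each bit, and its parity determines $f$. With $S=\sum_b(2z_b-1)$, it follows that
$$\mathrm{AS}\big(z\mapsto f(M(z))\big)\le\sum_b\mathbb E_z\big|\lfloor2T(z)\rfloor-\lfloor2T(z^{\oplus b})\rfloor\big|=2\,\mathbb E_z\big[\lfloor2T\rfloor S\big].$$
Write $\lfloor2T\rfloor=2T-\frac12+\zeta$ with $|\zeta|\le\frac12$. We have $\mathbb E_zS=0$, $\mathbb E_z[2TS]=\sum_ba_b$ and $\mathbb E_z|S|\le\sqrt m$. So the average sensitivity is at most $2\sum_ba_b+\sqrt m$.

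Now average over the copies. Since $1-\cos(2\pi a)\ge8a^2$ on $[0,\frac12]$,
$$V=\sum_b\mathbb E[1-\cos(2\pi a_b)]\ge8\sum_b\mathbb Ea_b^2 .$$
By Cauchy–Schwarz, $2\sum_b\mathbb Ea_b\le\sqrt{mV}$. ∎

**Proof of Theorem 5.** Let $y_i=1$ if teacher $i$ votes $1$, and $y_i=-1$ otherwise.

*First claim.* Put $N=2r+1$. Teacher $i$ draws $U_i$ uniformly from $\{0,\dots,N-1\}$ and sends
$$M_i=\frac{y_i}{4Nn}+\frac{U_i}N\pmod1 .$$
For $u\in[0,\frac1N)$, the coset $u+\frac1N\mathbb Z$ has $r+1$ points in $I$ if $u<\frac1{2N}$, and $r$ points otherwise.

For any fixed messages outside $H$, the sum is uniform on such a coset. Each output therefore has probability $\frac rN$ or $\frac{r+1}N$, which gives strong $\log(1+\frac1r)$-privacy.

When everyone follows the protocol, the coset is that of $(n_1-n_2)/(4Nn)\in[-\frac1{4N},\frac1{4N}]$. It has $r+1$ points in $I$ exactly when $n_1\ge n_2$. So a strict majority is elected with probability $\frac{r+1}N$.

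*Second claim.* We construct a reversal path. Suppose that the current profile has $p\ge\frac23+\frac\eta2$, and choose blocks as in (9). Proposition 2, applied conditionally on the messages outside the blocks, gives $\sqrt V\le56/\eta$. By Lemma 8, some block has influence at most
$$\frac{57}{\eta\sqrt m}\le\frac{114\sqrt\tau}\eta .$$
Switch a vote in that block, and continue for as long as $p\ge\frac23+\frac\eta2$.

The path starts with $p\ge\frac23+\eta$, and a completed path ends with $p\le\frac13$. So $p$ falls by at least $\eta/2$ within $3\Delta$ of these steps. Lemma 5 gives
$$\frac\eta2\le3\Delta\Big(\frac{114(e^\epsilon-1)\sqrt\tau}\eta+2\delta\Big),$$
which implies the claim.

*Third claim.* Let $A=\frac2\epsilon\sqrt{2/(\beta\tau)}$ and $B>2(n+A)$. Teacher $i$ draws a share $S_i$ and sends $(y_i+\frac2\epsilon S_i)/B$ modulo $1$.

For fixed messages outside $H$, the output is a function of $\sum_{i\in H}(y_i+\frac2\epsilon S_i)$. This is the Laplace mechanism with sensitivity $2$ and scale $2/\epsilon$, so the protocol is strongly $\epsilon$-private.

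The sum of all $n$ shares has variance $2/\tau$. By Chebyshev's inequality, $|\frac2\epsilon\sum_iS_i|\le A$ with probability at least $1-\beta$. On this event the sum before reduction lies in $(-\frac12,\frac12)$, and it has the sign of $n_1-n_2$ whenever $|n_1-n_2|\ge A+1$. ∎
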